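# Solution Horizons Are Undecidable for Infinite Linear Programs with Two Variables and One Constraint per Period

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem of meeting a constant demand forever, at least discounted cost, with two types of divisible, depreciating equipment. When the two prices break even, the infinite horizon optimal strategies are obvious. We show that the finite horizon optimal decisions can nevertheless carry out any computation. For rational depreciation schedules that are geometric beyond a fixed age, it is undecidable whether solution horizons exist, and when they do, the least one has no computable bound. There are finite schedules for which every limit of finite horizon optima encodes the halting problem. If one schedule may differ in the first period, no procedure finds a solution horizon even when one is promised to exist. Thus the uniqueness hypothesis in the stopping criterion of Schochetman and Smith cannot be relaxed to their necessary and sufficient condition, whatever effective criterion is used. We close with an application to Markov decision processes with a single controlled state.

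**KEY WORDS:** solution horizon, stopping criterion, algorithmic optimality, equipment replacement, undecidability.

## 1. Introduction

Suppose a planner needs one unit of capacity in each period and can buy any amount of two types of equipment. A unit of type $\theta\in\{a,b\}$ costs $c_\theta$ and supplies capacity $\theta_k$ at age $k$. With discount factor $0<\alpha<1$, the problem is

$$
\begin{aligned}
\min\quad &\sum_{j\ge1}\alpha^j\,(c_ax_j^a+c_bx_j^b)\\
\text{subject to}\quad &q_i(x):=\sum_{j=1}^{i}(a_{i-j}x_j^a+b_{i-j}x_j^b)\ge1,\qquad i=1,2,\dots,\\
&x_j=(x_j^a,x_j^b)\in[0,1]^2,\qquad j=1,2,\dots .
\end{aligned}\tag{P}
$$

This is among the smallest instances of the infinite programs of Schochetman and Smith [11, Section 8], whose terminology we use. Let $X^*$ be the set of optimal strategies, and $X^*(T)$ the set of feasible strategies minimizing the cost of the first $T$ periods. An *algorithm* selects a non-empty closed subset of each $X^*(T)$. It *converges* if its selections have a single accumulation point, in the product topology, as $T\to\infty$. The accumulation points of all algorithms form the set $X^*(\infty)\subseteq X^*$ of *algorithmically optimal* strategies. We reserve the word *procedure* for a Turing computation.

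A *$\delta$-solution horizon of order $k$* for an algorithm is a horizon from which on the first $k$ decisions of all its selections lie at distance less than $\delta$ from those of one member of $X^*$. Distance is Euclidean, truncated at 1. *Solution horizons of order $k$ exist* if there is such a horizon for each $\delta>0$.

Two results of [11] leave a gap. Solution horizons of order 1 exist for all algorithms exactly when the members of $X^*(\infty)$ share their first decision (Corollary 6.5 there). The stopping criterion that finds a horizon is shown to terminate under the stronger hypothesis that the members of $X^*$ share their first decision (Theorem 7.5 there). Our goal is to show that this gap cannot be closed, and that $X^*(\infty)$ is already intractable for (P).

We make the following assumptions.

**A.** Each of $a,b$ is a *schedule*, meaning that $1=\theta_0\ge\theta_1\ge\dots\ge0$. We write $\theta(z)=\sum_k\theta_kz^k$.

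**B.** The prices *break even*: $c_\theta=\theta(\alpha)$.

**C.** In computational statements, $\alpha$ is any fixed rational in $(0,1)$. A schedule is given by finitely many rationals, and is either eventually zero (*finite*) or eventually geometric.

Up to scaling, B is the only case of interest, since otherwise (P) has a unique optimum. Under these assumptions we prove three things.

1. No procedure distinguishes the programs for which every algorithm converges from those for which no algorithm has solution horizons of order 1. This holds when $b$ lasts two periods and $a$ is geometric beyond a fixed age (Theorem 5.1).
2. For some finite schedules, no algorithmically optimal strategy is computable (Theorem 6.1).
3. If the schedule of one type may differ in period 1, no procedure finds solution horizons for all programs that have them. This holds for finite schedules with eventually unique finite horizon first decisions (Theorem 7.1).

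The first result fails if $b$ lasts only one period, or if both schedules are finite (Proposition 2.4). For finite schedules, what is undecidable is whether *some* algorithm converges.

Uniqueness hypotheses go back to Bean and Smith [3], stopping criteria of this kind to Bès and Sethi [4], and the set $X^*(\infty)$ to Hopp, Bean and Smith [7]. Ryan, Bean and Smith [10] later handled ties in discrete problems by changing the finite horizon solution sets. Lortz, Dolinskaya, Ghate and Smith [9] characterized finite detection of an optimal first decision. The obstacle in that work is ignorance of future data. Here all data are known, and so is $X^*$.

The closest lower bound we know is that of Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [2]. They proved that finding an optimal first action in a Markov decision process, with the horizon in binary, is EXPTIME-complete. Their reduction runs a machine inside value iteration and uses a separate controlled state for each maximum in the simulated program. In (P) there is only one choice, its data never change, and there are no terminal values to set. We show that this one choice suffices, and we also obtain their bound with a single controlled state.

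Two ideas are borrowed. The coding of stacks in a piecewise linear network is due to Siegelmann and Sontag [12]. Passing a network through one delayed node is known from neural computing [1, 13], where an external time-varying signal organizes the simulation. Related translation invariant wirings of circuits occur in lattice games [6]. Our recursion has constant coefficients, so it must create its own clock from an initial condition imposed by (P).

In Section 2 we solve the finite horizon problems by duality. In Section 3 we simulate machines by loops that tolerate small errors, and in Section 4 we turn any such loop into a pair of schedules. Sections 5, 6 and 7 contain the three results above. Section 8 applies them to renewal decisions.

## 2. The Program and Its Optimal Strategies

The constraints of (P) are linear with finitely many terms, and the cost per period is bounded. Any solution of the first $T$ constraints can be continued by buying one unit per period. Hence (P) satisfies all the assumptions of [11, Section 8].

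Call a strategy *exact* if $q_i(x)=1$ for all $i$. If $q_{j-1}(x)=1$, Assumption A shows that the capacity surviving to period $j$ lies in $[0,1]$. Exact strategies are therefore obtained by dividing each period's shortfall between the two types in any proportion. Let $\bar x$ be the exact strategy that buys only $b$.

**Lemma 2.1.** *$X^*$ is the set of exact strategies.*

*Proof.* By Assumption B, the cost of $x$ equals $\sum_i\alpha^iq_i(x)$. ∎

For the finite horizon problems, put $\pi_n=0$ for $n\le0$, and define

$$
\pi_n=\min_{\theta\in\{a,b\}}\Big(c_\theta-\sum_{k\ge1}\theta_k\alpha^k\pi_{n-k}\Big)\quad(n\ge1),\qquad
r_n^\theta=c_\theta-\sum_{k\ge0}\theta_k\alpha^k\pi_{n-k}\quad(n\in\mathbb Z).\tag{2.1}
$$

These are the shadow price and the reduced costs with $n$ periods remaining. Note that $r_n^\theta=c_\theta$ for $n\le0$, and $\min(r_n^a,r_n^b)=0$ for $n\ge1$.

**Lemma 2.2.** *A feasible $x$ belongs to $X^*(T)$ if and only if $q_j(x)=1$ and $r^\theta_{T+1-j}\,x_j^\theta=0$ for all $j\le T$ and both $\theta$.*

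*Proof.* We first show that $\pi_n>0$ for $n\ge1$. If all earlier terms are non-negative, then $\theta_k\le\theta_{k-1}$ gives

$$\sum_{k\ge1}\theta_k\alpha^k\pi_{n-k}\le\alpha(c_\theta-r^\theta_{n-1})<c_\theta ,$$

as required. By (2.1), the $T$-horizon cost of $x$ is

$$
\sum_{i\le T}\alpha^i\pi_{T+1-i}\,q_i(x)+\sum_{j\le T}\sum_\theta\alpha^jr^\theta_{T+1-j}\,x_j^\theta .\tag{2.2}
$$

This is at least $\sum_{i\le T}\alpha^i\pi_{T+1-i}$, with equality precisely under the stated conditions. These can be met by filling each shortfall with a type of zero reduced cost. ∎

Say that horizon $n\ge1$ *favors* $a$ if $r_n^a<r_n^b$, *favors* $b$ if $r_n^b<r_n^a$, and is *neutral* otherwise. In the first two cases, the optimal first decision for horizon $n$ is unique and equals $(1,0)$ or $(0,1)$ respectively.

**Corollary 2.3.**

(i) *If each type is favored by infinitely many horizons, no algorithm has a $\frac12$-solution horizon of order 1.*

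(ii) *If all large horizons favor $b$, then $X^*(\infty)=\{\bar x\}$, so every algorithm converges.*

(iii) *If all large horizons are neutral, then $X^*(\infty)=X^*$ and some algorithm converges.*

*Proof.* Part (i) holds because $(1,0)$ and $(0,1)$ are at distance 1. Suppose the hypothesis of (ii) or (iii) holds for all $n>n_0$. In case (ii), every member of $X^*(T)$ agrees with $\bar x$ through period $T-n_0$. In case (iii), every exact strategy agrees through that period with some member of $X^*(T)$. ∎

The next result identifies the cases that a construction must avoid.

**Proposition 2.4.**

(i) *If $b_1=0$, no horizon favors $a$. If also $a_k>0$ for all $k$, every horizon favors $b$.*

(ii) *Suppose $a_k=b_k=0$ for $k>\ell$, where $\ell\ge1$. Then either each type is favored infinitely often, or all large horizons are neutral. The latter occurs if and only if some $\ell$ consecutive horizons are neutral. In particular, $X^*(\infty)$ is not a singleton.*

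*Proof.* Substituting (2.1) and using Assumption B gives

$$\sum_{k\ge0}a_k\alpha^kr^b_{n-k}=\sum_{k\ge0}b_k\alpha^kr^a_{n-k}.$$

All terms are non-negative. In (i) the right side is $r_n^a$. The left side is at least $r_n^b$, and is larger if $a_n>0$.

In (ii), if only finitely many horizons favor $b$, the right side eventually vanishes, and hence so does $r_n^b$. The same holds with the types exchanged. Finally, if horizons $n-\ell,\dots,n-1$ are neutral, the identity reads $r_n^b=r_n^a$, so neutrality persists. ∎

**Remark.** Taking $b(z)=1$ and $a_k=2^{-k}$ makes $X^*(\infty)$ a singleton and $X^*$ uncountable. This confirms the expectation in [11, Section 8] that the inclusion can be proper for infinite programs.

## 3. Machines and Their Loops

A *machine* has states $0,\dots,Q-1$ and finitely many stacks holding binary words. It starts in state 0 with all stacks empty, and its steps are numbered $t=0,1,\dots$. The *case* of a configuration consists of its state and, for each stack, the top symbol or the fact that it is empty.

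The case determines an output bit, whether the machine halts with this step, the next state, and a new content for each stack. The new content is either a fixed word, or the old content of some stack, possibly with one symbol pushed or popped. Only non-empty stacks are popped. If $\lambda$ bounds the lengths of the fixed words, every stack has length at most $\lambda+t$ before step $t$.

A *family* is a set of machines that differ only in a word $w$ loaded at step 0. Storing a tape in two stacks shows that a family can simulate any Turing machine on all inputs $w$, with constant slowdown.

A *loop* is a rational matrix $W$, indexed by $0,\dots,d-1$, with zero diagonal. It acts on variables $\xi_0,\dots,\xi_{d-1}$, initially zero. *Sweep $t$* performs the assignments

$$\xi_i:=\Big(\sum_jW_{ij}\xi_j+e_{t,i}\Big)^+,\qquad i=0,\dots,d-1,$$

in order, except that the first assignment of sweep 0 is $\xi_0:=1$. The expression in parentheses is the *input* of $\xi_i$. The errors $e_{t,i}$ are *$\nu$-admissible* if

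$$|e_{t,i}|\le\nu8^{-t}\ \text{ for all }t,\qquad e_{t,i}\le0\ \text{ for }t\ge1 .$$

Given a machine, call sweep $t$ *live* if the machine executes step $t$.

**Lemma 3.1.** *From a machine one can compute a loop $W$, an index $o\ge3$ whose column in $W$ is zero, an integer $D\ge2$ and a rational $\nu\in(0,1]$ such that, for all $\nu$-admissible errors:*

(i) *All variables remain in $[0,D]$.*

(ii) *In a live sweep, $\xi_0,\xi_1,\xi_2$ receive values at least $\frac12$. The input of $\xi_o$ is at least $\frac12$ if the output bit is 1, and at most $-\frac12$ if it is 0.*

(iii) *In all other sweeps, every variable receives the value 0.*

*Within a family, $d$, $o$, $D$ and a bound on the $|W_{ij}|$ do not depend on $w$, and $W$ and $\nu$ have $O(|w|+1)$ bits.*

*Proof.* **Coding.** Following [12], give the empty word code 0, and put $\langle\beta w\rangle=(2\beta+1+\langle w\rangle)/4$, where $\beta$ is the top symbol. The code lies in $[\frac14,\frac12]$ if $\beta=0$ and in $[\frac34,1]$ if $\beta=1$. Non-negative *registers* $\zeta,\omega_1,\omega_2,\dots$ are said to *$\tau$-represent* the configuration with state $v$ and stacks $w_1,w_2,\dots$ if

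$$|\zeta-v|\le\tau,\qquad|\omega_i-\langle w_i\rangle|\le\tau4^{-|w_i|}.$$

**One step without errors.** Let $\tau\le\frac1{16}$. The function $\Theta(y)=(8y+\frac12)^+-(8y-\frac12)^+$ is 0 for $y\le-\frac1{16}$ and 1 for $y\ge\frac1{16}$. Hence the numbers

$$\Theta(\omega_i-\tfrac18),\qquad\Theta(\omega_i-\tfrac58),\qquad\Theta(\zeta-j+\tfrac12)\quad(0\le j\le Q)$$

are exactly 0 or 1, and they determine the case. A conjunction of $N$ bits $y_l$ equals $(\sum_l y_l-N+1)^+$. Applying this to the bits above and their complements gives the indicator $\chi_\gamma$ of each case $\gamma$.

In case $\gamma$, a given register should be replaced by an affine function $F_\gamma$. This function is a constant or one of

$$\omega_j,\qquad(2\beta+1+\omega_j)/4,\qquad4\omega_j-2\beta-1 .$$

All of these are at most $G=Q+4$. We assign the register the value

$$\sum_\gamma\big(F_\gamma-G(1-\chi_\gamma)\big)^+,$$

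which equals $F_\gamma^+$ for the actual case. A push divides the coding error by 4, a pop multiplies it by 4, and taking the positive part does not increase it. The new registers therefore $\tau$-represent the next configuration.

**The loop.** Begin with the *clocks* $\xi_0:=\xi_2^+$, $\xi_1:=\xi_0^+$ and $\xi_2:=\xi_1^+$. Next list one auxiliary variable for each positive part in the preceding computation, in order of evaluation. Then list the registers, each a sum of auxiliary variables. End with

$$\xi_o:=\Big(2\sum_{\gamma\text{ outputs }1}\chi_\gamma-1\Big)^+,\qquad
\xi_{d-1}:=\Big(2\sum_{\gamma\text{ halts}}\chi_\gamma-1\Big)^+ .$$

Multiply every constant term by $\xi_2$, so that all inputs are linear. No variable reads itself. Let $R_0$ bound the absolute values of the coefficients so far. Finally, subtract $E\xi_{d-1}$ from the input of every other variable, where $E$ is chosen below.

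**Errors.** Put

$$L=(1+R_0)^d,\qquad\nu=\frac{4^{-\lambda}}{256(1+G)L}.$$

We claim that a live sweep $t$ starts with $\xi_{d-1}=0$, with a clock value $\xi_2=\mu_t$ within $\frac18$ of 1, and with registers that, divided by $\mu_t$, $\tau_t$-represent the current configuration for some $\tau_t\le\frac1{16}$. Sweep 0 acts as if this held with $\mu_0=1$ and $\tau_0=0$.

Assume the claim for $t$. Without errors, homogeneity shows that the sweep performs the computation above, multiplied by $\mu_t$. Its values are then bounded by a constant, which we take to be $D-1$. The errors change each input and each value by at most $L\nu8^{-t}$. Here $E$ plays no role, because $\xi_{d-1}=0$ until the last assignment.

In particular, $|\mu_{t+1}-\mu_t|\le L\nu8^{-t}$, and these bounds sum to less than $\frac18$. Each new register, divided by $\mu_{t+1}$, differs from its normalized error-free value by at most $2(1+G)L\nu8^{-t}$. We may therefore take

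$$\tau_{t+1}=\tau_t+2(1+G)L\nu8^{-t}\,4^{\lambda+t+1}=\tau_t+2^{-t}/32 .$$

This keeps $\tau_{t+1}\le\frac1{16}$. The inputs of $\xi_o$ and $\xi_{d-1}$ are within $\frac18$ of $\pm\mu_t$, with the correct signs. The claim and (ii) follow, as does (i) for live sweeps.

If the machine halts at step $t$, that sweep ends with $\xi_{d-1}\ge\frac12$. Take $E=2dR_0D$. Later errors are non-positive, so the next sweep sets every other variable to 0 and then sets $\xi_{d-1}$ to 0. They all remain 0 afterwards.

The last assertion holds because $w$ enters only through the constant $\langle w\rangle\in[0,1]$ and through $\lambda$. ∎

## 4. The Reduction to a Single Decision

Fix a machine and a loop with the properties in Lemma 3.1. Let $R\ge1$ be an integer bounding all $|W_{ij}|$. We will perform the assignment to $\xi_i$ in sweep $t$ at time $tp+s_i$, where

$$p=4^{d+1},\qquad s_i=4^{i+1}-4\quad(0\le i<d).$$

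Call these times *active* and all other non-negative times *idle*. Let $\Delta$ be the set of integers congruent modulo $p$ to some $s_i-s_j$. Every member of $\Delta$ is even.

By uniqueness of base 4 expansions, the residue of $s_i+s_j+s_k$ modulo $p$ determines the multiset $\{i,j,k\}$. In particular, for $i\ne j$ the residue of $s_i-s_j$ determines $(i,j)$. Each entry of $W$ can thus be given its own delay. These delays also send unwanted signals to idle times, and the next lemma lets the clocks suppress them.

**Lemma 4.1.** *For each idle time $n$ there is a time $n'=tp+s_c$, with $t\ge0$ and $c\in\{0,1,2\}$, such that $0<n-n'<p$ and $n-n'\notin\Delta$.*

*Proof.* Suppose that $n-s_0\equiv s_i-s_j$, and also that $n-s_c\equiv s_k-s_l$ for some $c\in\{1,2\}$. Then $\{0,i,l\}=\{c,k,j\}$ as multisets. Since $n$ is idle, $j\notin\{0,i\}$. Hence $j=l$, and then $i=c$.

Consequently $n-s_0$, $n-s_1$ and $n-s_2$ cannot all belong to $\Delta$. If $n>s_2$, the most recent update of one of the three clocks therefore serves as $n'$.

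If $s_1<n<s_2$ and both $n-s_0$ and $n-s_1$ lie in $\Delta$, the same argument gives $n\equiv s_1-s_j$ with $j\ge2$. That residue exceeds $3\cdot4^d>s_2$, a contradiction. So $s_0$ or $s_1$ serves.

If $0<n<s_1$, take $n'=0$, since $s_1$ is the least positive member of $\Delta$. ∎

Put $M=2dRD+4$ and $\varepsilon_0=\nu/(M4^p)$. Choose $\kappa\in\{0,1\}$, and for $m\ge1$ define

$$
k_m=\begin{cases}
W_{ij},& m<p,\ m\equiv s_i-s_j\pmod p,\\
-M,& m<2p,\ m\notin\Delta,\\
-\kappa2^{-m},& m>2p,\ m\text{ odd},\\
0,&\text{otherwise.}
\end{cases}
$$

For $0<\eta\le\varepsilon_0$, consider the scalar recursion

$$
\sigma_n=\eta^{-n}\quad(n\le0),\qquad u_n=\sum_{m\ge1}k_m\sigma_{n-m},\quad\sigma_n=u_n^+\quad(n\ge1).\tag{4.1}
$$

**Proposition 4.2.** *For a suitable choice of $\nu$-admissible errors:*

(i) *For $(t,i)\ne(0,0)$, $u_{tp+s_i}$ is the input of $\xi_i$ in sweep $t$.*

(ii) *$\sigma_n=0$ at all idle times, and $u_{tp+1}<0$ if sweep $t$ is live.*

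(iii) *If the machine halts at step $t$ and $n\ge(t+3)p$, then $u_n=0$ when $\kappa=0$ and $u_n<0$ when $\kappa=1$.*

*Proof.* The contribution of negative times to $u_n$ is $e_n=\sum_{l\ge1}k_{n+l}\eta^l$. Since $|k_m|\le M4^p2^{-m}$, we have

$$|e_n|\le M4^p\eta\,2^{-n}\le\nu2^{-n}.$$

Also $k_m\le0$ for $m\ge p$, so $e_n\le0$ for $n\ge p$. Thus the errors $e_{t,i}=e_{tp+s_i}$ are admissible. Run the loop with these errors. We prove (i) and (ii) together by induction on time, starting from $\sigma_0=1$.

Let $n=tp+s_i$ be active. Earlier idle times contribute nothing to $u_n$. If $n'<n$ is active, then $n-n'\in\Delta$, so $k_{n-n'}=0$ unless $n-n'<p$. The active times in $(n-p,n)$ are the latest updates of those $\xi_j$, $j\ne i$, that have been updated at all. Their coefficients are $W_{ij}$. Hence $u_n$ is the required input.

Let $n$ be idle. Positive contributions to $u_n$ come only from $e_n$ and from at most $d$ active times in $(n-p,n)$. Their sum is at most $1+dRD<M/2$. Take $n'=tp+s_c$ from Lemma 4.1. There are three cases.

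- If sweep $t$ is live, time $n'$ contributes at most $-M/2$, so $u_n<0$.
- If sweep $t-1$ is the last live sweep, the same is true of time $n'-p$, because $n-n'+p<2p$.
- Otherwise $n>p$ and $\sigma$ vanishes on $(n-p,n)$, so all contributions are non-positive.

In each case $\sigma_n=0$. For $n=tp+1$ we may take $n'=tp$, which completes (ii).

In (iii), $\sigma$ vanishes from time $(t+1)p$ on. Therefore

$$u_n=-\kappa\sum_{m>2p,\ m\text{ odd}}2^{-m}\sigma_{n-m}.$$

The sum is positive, since $\sigma$ is positive at all negative times. ∎

It remains to realize (4.1) by schedules. Let $g(z)=\sum_m g_mz^m=1-\sum_{m\ge1}k_mz^m$. For rational $0<\varepsilon\le\varepsilon_0$, put

$$b(z)=1+\varepsilon z/2,\qquad a(z)=b(z)\,g(\varepsilon z).\tag{4.2}$$

**Theorem 4.3.** *The series (4.2) define schedules, each with $\sum_{j\ge1}\theta_j\le\frac14$, and $a_j=\kappa(\varepsilon/2)^j$ for $j>2p$. For every $\alpha\in(0,1)$, the solution of (4.1) with $\eta=\alpha\varepsilon$ satisfies*

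$$r_n^b=c_b\eta^n\sigma_n\quad(n\in\mathbb Z),\qquad r_n^b-r_n^a=c_b\eta^nu_n\quad(n\ge1).\tag{4.3}$$

*Consequently:*

(i) *If the machine executes step $t$, horizon $tp+s_1$ favors $a$ and horizon $tp+1$ favors $b$. Horizon $tp+s_o$ favors $a$ if the output is 1, and $b$ if it is 0.*

(ii) *If the machine halts at step $t$, all horizons $n\ge(t+3)p$ favor $b$ when $\kappa=1$ and are neutral when $\kappa=0$.*

*Proof.* For $j\ge1$ we have $a_j=\varepsilon^j(g_j+g_{j-1}/2)$. If $j\le2p$, whichever of $g_j,g_{j-1}$ has odd index equals $M$, and the other lies in $[-R,M]$. Hence $1\le a_j/\varepsilon^j\le2M$. If $j>2p$, then $a_j=\kappa(\varepsilon/2)^j$ for either parity of $j$. Since $\varepsilon\le1/(16M)$, the sequence $a$ is non-increasing and $\sum_{j\ge1}a_j\le\frac14$. The assertions about $b$ are immediate.

By Assumption B, $c_a=g(\eta)c_b$. Substituting (4.2) in (2.1) gives

$$r_n^a=\sum_{m\ge0}g_m\eta^m\,r^b_{n-m}.\tag{4.4}$$

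Put $\sigma_n=r_n^b/(c_b\eta^n)$. Then $\sigma_n=\eta^{-n}$ for $n\le0$, and (4.4) reads

$$r_n^a=c_b\eta^n\Big(\sigma_n-\sum_{m\ge1}k_m\sigma_{n-m}\Big).$$

For $n\ge1$, the condition $\min(r_n^a,r_n^b)=0$ is thus exactly $\sigma_n=u_n^+$. This proves (4.3). Parts (i) and (ii) follow from Proposition 4.2 and Lemma 3.1. ∎

## 5. Existence of Solution Horizons

**Theorem 5.1.** *There is an integer $\ell$ with the following property. From a Turing machine and its input one can compute rational schedules, with $b_2=0$ and $a$ geometric beyond age $\ell$, such that for every $\alpha\in(0,1)$, at break-even prices:*

(i) *If the machine halts, $X^*(\infty)$ is a singleton. Every algorithm has solution horizons of all orders, but each $\frac12$-solution horizon of order 1 exceeds the running time of the machine.*

(ii) *If the machine does not halt, no algorithm has a $\frac12$-solution horizon of order 1.*

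*Hence, for each rational $\alpha\in(0,1)$, existence of solution horizons is undecidable for these programs. Among those that have them, the least $\frac12$-solution horizon is not bounded by any computable function of the length of the data.*

*Proof.* Take a family simulating a universal Turing machine, spending at least one step on each simulated step. Apply Theorem 4.3 with $\kappa=1$ and $\varepsilon=\varepsilon_0$. The number $\ell=2p$ does not depend on the loaded word.

If the machine halts at step $t$, Corollary 2.3(ii) applies. Horizon $tp+s_1$ favors $a$ and all large horizons favor $b$, so every $\frac12$-solution horizon exceeds $tp$. If the machine never halts, Corollary 2.3(i) applies. A computable bound on the least horizon would bound the running time and so decide halting. ∎

By Proposition 2.4(ii), the infinite tail of $a$ is needed for $X^*(\infty)$ to be a singleton. For finite schedules, where the constraint matrix is banded, we obtain an exact classification.

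**Theorem 5.2.** *Fix a rational $\alpha\in(0,1)$. For finite rational schedules at break-even prices, even with $b_2=0$ and a suitable fixed bound on the life of $a$:*

(i) *Some algorithm converges if and only if some algorithm has solution horizons of order 1, and this property is $\Sigma^0_1$-complete.*

(ii) *Deciding whether a horizon $T$, given in binary, favors $a$ is EXPTIME-complete.*

*Proof.* By Proposition 2.4(ii) and Corollary 2.3, both properties in (i) are equivalent to eventual neutrality, and this is recursively enumerable. The preceding construction with $\kappa=0$ reduces halting to it.

For (ii), the recursion (2.1) can be evaluated in time polynomial in $T$ and the length of the data. For hardness, take a family that decides an EXPTIME-complete language and then outputs its answer forever. Choose $t=2^{P(|w|)}$, for a polynomial $P$, beyond the end of this computation, and set $T=tp+s_o$. By Lemma 3.1, the schedules with $\kappa=0$ and $\varepsilon=\varepsilon_0$ have $O(|w|+1)$ bits, and (4.2) computes them in polynomial time. Theorem 4.3(i) completes the reduction. ∎

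**Remark.** Rapid depreciation is not essential. Let $\psi$ be any finite rational schedule that strictly decreases until it vanishes, such as straight-line depreciation. Multiply both series in (4.2) by $\psi(z)$. The products are non-increasing from index $\deg\psi$ on, by termwise comparison, and at earlier indices when $\varepsilon$ is small. Equation (4.4) uses only the ratio $a/b$, so each horizon favors the same type as before. The undecidability results therefore hold with both schedules arbitrarily close to $\psi$, if their lives are extended by $\deg\psi$.

## 6. Algorithmically Optimal Strategies

For rational schedules, $X^*$ always contains the computable strategy $\bar x$. We now show that $X^*(\infty)$ need contain none. A real number is *limit computable* if it is the limit of a computable sequence of rationals.

**Theorem 6.1.** *For each limit computable $\varphi\in[0,1]$ there are finite rational schedules and an integer $p$ with the following property, for every $\alpha\in(0,1)$ at break-even prices. Each $x\in X^*(\infty)$ has a period $j\le p$ such that $x$ buys a single type, in an amount at least $\frac12$, in each of the periods $j,j+p,j+2p,\dots$, and*

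$$\big|\,\#\{0\le l<n:\ x^a_{j+lp}>0\}-n\varphi\,\big|\le2,\qquad n=1,2,\dots .\tag{6.1}$$

*In particular, for suitable schedules every algorithmically optimal strategy computes the halting set.*

*Proof.* Let $\varphi_k\to\varphi$ be a computable sequence of rationals in $[0,1]$. Let $w_k$ be the word of length $k$ whose $i$th letter is $\lfloor i\varphi_k\rfloor-\lfloor(i-1)\varphi_k\rfloor$. Any $n$ consecutive letters of $w_k$ have sum within 1 of $n\varphi_k$.

Construct a non-halting machine that computes $w_1,w_2,\dots$ on its work stacks and copies each finished word, in one step, to a *master* stack. At every step it also outputs and pops the top symbol of a *reading* stack. If the reading stack is empty, it instead outputs the top symbol of the master and copies the rest of the master to the reading stack. While both are empty, it outputs 0.

After an initial segment, the output is a concatenation of words $w_k$ whose indices tend to infinity. For fixed $n$, any sufficiently late block of $n$ outputs meets at most two of these words. Its sum is therefore within $2+o(1)$ of $n\varphi$.

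Apply Theorem 4.3 with $\kappa=0$. Let $x$ be the limit of $x(T_i)\in X^*(T_i)$, where $T_i\to\infty$. Passing to a subsequence, we may write $T_i+1-j=t_ip+s_o$ for one $j\in\{1,\dots,p\}$. Fix $l$ and let $i$ be large. By Lemma 2.2, in period $j+lp$ the strategy $x(T_i)$ buys only the type specified by the output of step $t_i-l$. The amount is at least $\frac12$, since $\sum_{k\ge1}(a_k+b_k)\le\frac12$. Convergence forces this type to be eventually independent of $i$. Taking limits gives (6.1).

Given $j$, formula (6.1) computes $\varphi$ from $x$ to any accuracy. For the last assertion, take $\varphi=\sum_{e\in K}4^{-e}$, where $K\subseteq\{1,2,\dots\}$ is the halting set. ∎

**Remark.** The class of numbers $\varphi$ cannot be enlarged. Take rational data and rational $\alpha$, break ties in favor of $b$, and record the types prescribed in periods $1,\dots,T$ for horizon $T$. The limits of these words form a non-empty class that is $\Pi^0_1$ relative to $K$, and each limit computes a member of $X^*(\infty)$. The cone avoidance theorem of Jockusch and Soare [8], relativized to $K$, says that for any set not computable from $K$, such a class has a member that does not compute it. A number computed by all of $X^*(\infty)$ is therefore computable from $K$, and hence limit computable.

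## 7. Limits on Stopping Criteria

Undecidability alone does not exclude a stopping criterion that terminates whenever a solution horizon exists and runs forever otherwise. To exclude it, we alter one column of (P). Let (P′) be the program in which, in period 1 only, type $a$ is replaced by a type with schedule $f$ and price $c_f=f(\alpha)$. It still satisfies all the assumptions of [11, Section 8].

**Theorem 7.1.** *Fix a rational $\alpha\in(0,1)$. There is an integer $\ell$ for which the following holds. Consider the programs (P′) with break-even prices, rational schedules vanishing beyond age $\ell$, and a unique optimal first decision at every horizon $T\ge\ell$.*

(i) *No procedure returns a $\frac12$-solution horizon of order 1 for every such program in which the members of $X^*(\infty)$ share their first decision.*

(ii) *Deciding whether such a program has solution horizons of order 1 is $\Sigma^0_2$-hard.*

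*Proof.* Take a non-halting machine and its loop from Lemma 3.1. Put $H=D+2$ and $\Lambda=2HdD+2$, and multiply row $o$ of $W$ by $\Lambda$. No variable reads $\xi_o$, and an error $e$ in the new row acts like an error $e/\Lambda$ in the old one. The properties of Lemma 3.1 therefore persist with the bound $\Lambda D$. Variables other than $\xi_o$ remain at most $D$. The variable $\xi_o$ is at least $\Lambda/2$ on output 1 and is zero on output 0.

Apply Section 4 to this loop with $\kappa=0$ and $\varepsilon=\varepsilon_0$. Define

$$h(z)=1-z^2+H\sum_{1\le m\le p,\ m\ne2}z^m,\qquad f(z)=b(z)\,h(\varepsilon z).$$

Since $4\le H\le M$, we have $1\le f_j/\varepsilon^j\le2M$ for $1\le j\le p+1$, and later coefficients vanish. As in Theorem 4.3, $f$ is a schedule with $\sum_{j\ge1}f_j\le\frac14$.

Keep the sequence $\pi$ of (P), and define $r_n^f$ by (2.1). For the $T$-horizon problem of (P′), replace the multiplier $\pi_T$ of the first constraint in (2.2) by

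$$\pi_T'=\min_{\theta\in\{f,b\}}\Big(c_\theta-\sum_{k\ge1}\theta_k\alpha^k\pi_{T-k}\Big).$$

This is positive, because $c_\theta\ge1$, $\pi_n\le c_b\le2$ and $\sum_{k\ge1}\theta_k\le\frac14$. The reduced costs in period 1 become $r_T^\theta+\pi_T-\pi_T'$, with minimum zero. All later reduced costs are unchanged. The proof of Lemma 2.2 now shows that the first decision is uniquely one unit of $b$ if $r_T^f>r_T^b$, and uniquely one unit of $f$ if $r_T^f<r_T^b$.

The computation giving (4.4), together with (4.3), yields

$$\frac{r_T^f-r_T^b}{c_b\eta^T}=H\sum_{1\le m\le p,\ m\ne2}\sigma_{T-m}\;-\;\sigma_{T-2}.\tag{7.1}$$

For $T\ge p$, the times $T-p,\dots,T-1$ contain exactly one update of each variable. If $T-2=tp+s_o$ and step $t$ outputs 1, then (7.1) is at most $HdD-\Lambda/2<0$. Otherwise $\sigma_{T-2}\le D$ and the sum includes at least two clocks, so (7.1) is at least $H-D>0$.

Thus, for $T\ge p$, the first decision is unique. It is $f$ exactly at the horizons $tp+s_o+2$ for which step $t$ outputs 1. If there are finitely many such steps, the members of $X^*(\infty)$ share their first decision. If there are infinitely many, no algorithm has solution horizons of order 1.

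For (i), use a family that simulates a universal machine on $w$, outputs a single 1 if and when the simulation ends, and outputs 0 at all other steps. Every resulting program satisfies the hypothesis of (i). If $T\ge p$ is a $\frac12$-solution horizon, no output 1 occurs after step $T/p$. A procedure returning a solution horizon would therefore decide halting.

For (ii), use a family that outputs 1 whenever it finds a new element of the recursively enumerable set with index $w$. Finiteness of that set is $\Sigma^0_2$-complete. Take $\ell$ to be the larger value of $2p$ for the two families. ∎

**Remark.** In these programs every algorithm is eventually 1-simple in the sense of [11]. Part (i) therefore shows that $X^*$ cannot be replaced by $X^*(\infty)$ in the termination guarantee that accompanies Theorem 7.5 there, even by a different criterion with access to all the data.

The altered column lets the machine run without affecting the first decision. In (P) itself, the recursion is linear while one type is favored, so confirming a proposed horizon is a sign question for a linear recurrence sequence. We do not settle whether that question is decidable for schedules with geometric tails.

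## 8. Application to Renewal Decisions

The same recursion governs a discounted version of the renewal decision problem of Derman, Lieberman and Ross [5]. A component must be kept in service for $n$ periods. It is replaced on failure by one of two types, and type $\theta$ costs $c_\theta$ and survives to age $k$ with probability $\theta_k$. The optimal expected costs satisfy $V_n=0$ for $n\le0$ and

$$V_n=\min_\theta\Big(c_\theta+\sum_{k\ge1}(\theta_{k-1}-\theta_k)\alpha^kV_{n-k}\Big),\qquad n\ge1.\tag{8.1}$$

**Corollary 8.1.** *Fix a rational $\alpha\in(0,1)$. There is an $N$ such that the following holds for Markov decision processes with rational data, at most $N$ states and zero terminal cost, in which one state has two actions and every other state has one.*

(i) *It is undecidable whether some action is an optimal first action for all large horizons.*

(ii) *Deciding whether a given first action is optimal for a horizon written in binary is EXPTIME-complete.*

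*Proof.* Define $V_n=\pi_n+\alpha V_{n-1}$ for $n\ge1$. Summation by parts in (2.1) gives

$$r_n^\theta=c_\theta+\sum_{k\ge1}(\theta_{k-1}-\theta_k)\alpha^kV_{n-k}-V_n .$$

Thus $V$ solves (8.1), and the optimal actions are the types of zero reduced cost.

Use one controlled state for replacement, and uncontrolled states for the type and age of a working component. Ages in a geometric tail have the same survival probability and merge into one state. For the schedules of Section 5, the number of states is bounded by a constant. The reductions in Theorems 5.1 and 5.2(ii) give the two lower bounds, and value iteration gives membership in EXPTIME. ∎
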